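# Testing Conditional Mean Independence with Few Basis Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional mean independence test of Lee and Zhang (2026) regresses a response $Y$ on $p$ basis functions of $Z\in\mathbb R^q$ and computes the martingale difference divergence of the residuals given $W=(X,Z)$. This article determines how small $p$ can be. The answer depends on the correlation integral of $W$. Suppose that the law of $X$ given $Z$ varies smoothly, let $W'$ be an independent copy of $W$, and put $h=p^{-1/q}$. With splines and $p\log n=o(n)$, the wild bootstrap test has asymptotically correct size over a Hölder ball of order $\beta\ge0$ if and only if $nh^{2\beta+1}P(\|W-W'\|\le h)\to0$. If this quantity diverges, the size tends to one. For homogeneous designs, no other basis of the same dimension has a bias of smaller order. The case $\beta=0$ covers all bounded measurable regression functions, in every dimension, and the errors may be heteroskedastic. Above the threshold the test keeps its power against $n^{-1/2}$ alternatives. Finally, when $p$ is chosen by generalized cross-validation or Mallows' criterion over a suitable range, the test is uniformly valid over bounded regression functions.

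## 1 Introduction

A basic question in regression is whether a group of predictors can be dropped once others are included. For $Y\in\mathbb R$, $X\in\mathbb R^s$ and $Z\in\mathbb R^q$, its model-free form is the null hypothesis

$$H_0:\ \mathbb E[Y\mid X,Z]=\mathbb E[Y\mid Z]\quad\text{almost surely.}\tag{1.1}$$

Tests of (1.1) have been built from kernel smoothing (Fan and Li, 1996; Delgado and González Manteiga, 2001), learned projections (Lundborg et al., 2024), nearest neighbor graphs (Chatterjee et al., 2026), and cross-fitted kernel embeddings (Zhang et al., 2025; Escanciano, 2026). A particularly simple procedure is the CMDD test of Lee and Zhang (2026). It fits $f(z)=\mathbb E[Y\mid Z=z]$ by least squares on $p$ basis functions, applies the martingale difference divergence (MDD) of Shao and Zhang (2014) to the residuals and $W=(X,Z)$, and is calibrated by a wild bootstrap.

The growing-sieve theory of Lee and Zhang assumes that the error is independent of $W$ and that the sieve approximates $f$ uniformly to within $o(n^{-1/2})$. It also forces $p=o(\sqrt n)$. Over a Hölder ball of order $\beta$, these conditions require $p\gg n^{q/(2\beta)}$ and $\beta>q$. However, the statistic sees the approximation error only through the Euclidean distances between the vectors $W_i$, and these distances involve $X$ as well as $Z$. We therefore ask how many basis functions the test really needs, and whether the number depends on the variable being tested.

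It does. Let

$$\mathcal C(h)=P(\|W-W'\|\le h),\qquad \theta_n=n\,h^{2\beta+1}\,\mathcal C(h),\qquad h=p^{-1/q}.\tag{1.2}$$

The function $\mathcal C$ is the correlation integral of Grassberger and Procaccia (1983). Under a smoothness condition on the law of $X$ given $Z$, we prove that the unmodified spline test holds its level if and only if $\theta_n\to0$. When $\mathcal C(h)\asymp h^D$, so that $W$ has correlation dimension $D$, the condition reads

$$p\gg n^{q/(2\beta+1+D)}.\tag{1.3}$$

Since $D\ge q$, this is always fewer basis functions than the prediction-optimal $n^{q/(2\beta+q)}$. It is also of smaller order than $n$ when $\beta=0$. The test is therefore uniformly valid, with root-$n$ power, over a class in which $f$ cannot be estimated with uniform consistency.

The closest general results are those of Zhang et al. (2025) and Escanciano (2026). They give sufficient conditions for root-$n$ omnibus tests: $f$ and a conditional feature mean are both estimated consistently, and the product of the two errors is $o(n^{-1/2})$. That the bias of a series estimator has a product form is known for finite-dimensional parameters (Donald and Newey, 1994; Newey et al., 2004; Cattaneo et al., 2018), and we start from this observation. Our results go further in three ways. First, a product of mean squared errors does not give the right order here: our estimates, inserted in such a bound, would yield $p\theta_n$ in place of $\theta_n$. Second, our condition is necessary, and for homogeneous designs the lower bound on the bias holds for every basis. Third, no consistency is required of the fitted regression. Drawing validity from the law of $X$ given $Z$ is familiar for the smaller null of conditional independence (Candès et al., 2018; Kim et al., 2022). Here that law is unknown, and the error distribution may depend on $X$.

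The same estimates apply to the data-driven choice of $p$, which Lee and Zhang leave open. Kang (2019) treats searches over the number of series terms under an undersmoothing condition. Qiu et al. (2020) justify cross-validation for smooth finite-dimensional summaries, given a sufficiently accurate initial fit. Our result needs neither condition and is uniform in $f$, a property that inference after model selection often lacks (Leeb and Pötscher, 2005).

Section 2 recalls the test. Section 3 finds the order of its bias, and Section 4 gives the necessary and sufficient condition for validity. Section 5 treats power, Section 6 treats the choice of $p$, and Section 7 concludes. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

The observations $(X_i,Y_i,Z_i)$, $i\le n$, are i.i.d. We write $d=s+q$ and fix $\alpha\in(0,1)$ and $K\ge3$. Positive constants $c,C$ may change from line to line, but they do not depend on $n$, $p$, $f$ or the error law.

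Boldface denotes matrices and columns, such as $\mathbf f=(f(Z_i))_{i\le n}$. If the entries of $\mathbf M$ lie in a Hilbert space, then $\mathbf a^\top\mathbf M=\sum_ia_iM_i$ and $\|\mathbf M\|^2=\sum_i\|M_i\|^2$. The largest absolute row sum of a matrix is $\|\cdot\|_\infty$, and $\circ$ is the entrywise product.

For $\beta>0$, $\mathcal F_\beta$ is the closed ball of radius $K$ in the Hölder space of order $\beta$ on $[0,1]^q$. The class $\mathcal F_0$ consists of all Borel functions bounded by $K$, with the supremum norm. For a fixed law of $W$, the null class $\mathcal P_\beta$ consists of all laws with

$$Y=f(Z)+e,\quad f\in\mathcal F_\beta,\quad \mathbb E[e\mid W]=0,\quad \mathbb E[e^2\mid W]\ge K^{-1},\quad \mathbb E[e^4\mid W]\le K.\tag{2.1}$$

### 2.2 Review of the CMDD Test

Let $\Phi$ map $\mathbb R^d$ into a separable Hilbert space $\mathcal H$, with $\langle\Phi(w),\Phi(w')\rangle=\|w\|+\|w'\|-\|w-w'\|$. For every compactly supported signed measure $\nu$ of total mass zero,

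$$\Big\|\int\Phi\,d\nu\Big\|^2=-\iint\|w-w'\|\,\nu(dw)\nu(dw')=\frac1{c_d}\int\frac{|\widehat\nu(t)|^2}{\|t\|^{d+1}}\,dt,\tag{2.2}$$

where $c_d>0$ is a constant (Székely et al., 2007; Lyons, 2013).

A *sieve* is a space of functions of $z$ that has dimension $p+1$ and contains the constants. It may depend on $Z_1,\dots,Z_n$. Let $\mathbf P$ be its least squares projection matrix. Put $\boldsymbol\Pi=\mathbf I-\mathbf P$, $\widehat{\mathbf e}=\boldsymbol\Pi\mathbf Y$ and $\boldsymbol\Phi=(\Phi(W_i))_{i\le n}$. Lee and Zhang (2026, Appendix A) show that their statistic equals

$$T_n=\frac n{n-3}\big(\|S_n\|^2-V_n\big),\qquad S_n=n^{-1/2}\,\widehat{\mathbf e}^\top\boldsymbol\Phi,\qquad V_n=\frac1n\sum_i\omega_i\widehat e_i^{\,2},\tag{2.3}$$

where

$$\omega_i=\frac{2\sum_j\|W_i-W_j\|}{n-2}-\frac{\sum_{j,l}\|W_j-W_l\|}{(n-1)(n-2)}\in\big[0,\,6\max_j\|W_j\|\big].$$

The bootstrap versions $T_n^*,S_n^*,V_n^*$ replace $\widehat{\mathbf e}$ by $\widehat{\mathbf e}^*=\boldsymbol\Pi(\widehat{\mathbf e}\circ\boldsymbol\eta)$, where $\boldsymbol\eta$ is an independent standard normal vector. The test rejects when $T_n$ exceeds the conditional $(1-\alpha)$ quantile of $T_n^*$.

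A *spline sieve* consists of the tensor-product splines of order $k$ (degree $k-1$) with $J$ knot intervals in each coordinate. We require all interval lengths to lie in $[c/J,C/J]$ with probability tending to one. Then $p+1=(J+k-1)^q$ and $h\asymp1/J$. Equally spaced knots qualify. Under the assumptions below, so do the sample quantile knots that Lee and Zhang use in practice.

## 3 The Bias of the Sieve

**Assumption 3.1.** The following conditions hold for an integer $k$ with $2k>d+1$.

- **(C1)** $Z$ has a density on $[0,1]^q$ with values in $[K^{-1},K]$.
- **(C2)** $X=g(U,Z)$ for a latent random element $U$ with law $\mu$. Given $Z=z$, $U$ has a $\mu$-density $\rho(\cdot,z)\ge K^{-1}$. For every $u$, the functions $g(u,\cdot)$ and $\rho(u,\cdot)$ have continuous derivatives of orders $0,\dots,k$, bounded by $K$.
- **(C3)** $X$ is not almost surely a function of $Z$.
- **(C4)** $0\le\beta\le k$, $p\to\infty$ and $p\log n=o(n)$.

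Condition (C2) asks for smoothness in $z$ only, so $X$ may be discrete, continuous, mixed or singular. It covers smooth propensity scores bounded away from zero and one, and location models $X=g_0(Z)+U$ with bounded independent noise. The density of $Z$ need not be smooth. Lee and Zhang do not assume (C2). Some restriction of this kind is unavoidable once $f$ is arbitrary (Shah and Peters, 2020).

Let $\gamma_h(z)$ be the probability that two independent draws from the law of $X$ given $Z=z$ lie within distance $h$. Lemma A.1 shows that $\mathcal C(h)\asymp h^q\int\gamma_h(z)\,dz$. We call the design *homogeneous* if $\sup_z\gamma_h(z)\le C\inf_z\gamma_h(z)$ for all $h$. This holds whenever $g(u,z)=g_0(z)+u$, and in particular when $X=U$.

Write $m(z)=\mathbb E[\Phi(W)\mid Z=z]$, $M_i=m(Z_i)$ and $H_i=\Phi(W_i)-M_i$. Under $H_0$, the conditional mean of $S_n$ given $Z_1,\dots,Z_n$ is

$$\mathcal B_n(f)=n^{-1/2}\,\mathbf f^\top\boldsymbol\Pi\mathbf M.$$

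**Theorem 3.1.** *Under Assumption 3.1, the following hold with probability tending to one.*

*(i) For a spline sieve, $\sup_{f\in\mathcal F_\beta}\|\mathcal B_n(f)\|^2\le C\theta_n$.*

*(ii) For a spline sieve, $\sup_{f\in\mathcal F_\beta}\|\mathcal B_n(f)\|^2\ge c\theta_n$. If the design is homogeneous, this lower bound holds for every sieve.*

**Example 3.1.** Let $q=s=1$ and $\beta=0$, and let $Z$ and $U$ be independent and uniform on $[0,1]$.

| Tested variable | $D$ | $\theta_n\to0$ if and only if |
|---|---|---|
| Binary, with smooth propensity in $(0,1)$ | $1$ | $p\gg n^{1/2}$ |
| $X=Z^2U$ | $3/2$ | $p\gg n^{2/5}$ |
| Cantor distributed, independent of $Z$ | $1+\log2/\log3$ | $p\gg n^{1/(2+\log2/\log3)}$ |
| $X=U$ or $X=Z+U$ | $2$ | $p\gg n^{1/3}$ |

In the second row $\gamma_h(z)\asymp\min(1,h/z^2)$, so the design is not homogeneous.

**Remark 3.1.** Appending $r$ independent uniform coordinates to $X$ leaves $H_0$ unchanged and multiplies $\mathcal C(h)$ by a factor of order $h^r$. Provided $2k>d+r+1$, pure noise therefore lowers the exponent in (1.3). It also changes the local power function.

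## 4 Size of the Bootstrap-based Test

Call a sequence of sieves *regular* if $\|\mathbf P\|_\infty\le C$ with probability tending to one, and $\|\boldsymbol\Pi\boldsymbol\varphi\|^2=o_p(n)$ for every continuous function $\varphi$. Spline sieves are regular by Lemma A.2.

Let $\mathcal G_\Gamma$ be a centered Gaussian element of $\mathcal H$ with covariance $\Gamma$. Let $Q(\Gamma)$ be the $(1-\alpha)$ quantile of $\|\mathcal G_\Gamma\|^2$, and define

$$\pi(\Gamma,b)=P\{\|\mathcal G_\Gamma+b\|^2>Q(\Gamma)\}.$$

**Proposition 4.1.** *Under Assumption 3.1, for a regular sieve and uniformly over $\mathcal P_0$,*

$$P(\text{reject})=\mathbb E\,\pi\big(\Gamma_n,\mathcal B_n(f)\big)+o(1),$$

*where*

$$\Gamma_n=\frac1n\sum_i\mathbb E\big[\{(\boldsymbol\Pi\mathbf f)_i^2+e_i^2\}\,H_i\otimes H_i\mid Z_1,\dots,Z_n\big].$$

The unfitted part of $f$ thus acts in two ways. It adds to the covariance, and the wild bootstrap reproduces this addition. It also shifts the mean by $\mathcal B_n(f)$, which the bootstrap does not reproduce.

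**Theorem 4.1.** *Under Assumption 3.1, for a spline sieve with $\theta_n\to0$,*

$$\sup_{P\in\mathcal P_\beta}|P(\text{reject})-\alpha|\to0.$$

The condition cannot be weakened, even for Gaussian errors. Let $r_n(f)$ be the rejection probability when $Y=f(Z)+e$ and $e\sim N(0,1)$ is independent of $W$.

**Theorem 4.2.** *Let Assumption 3.1 hold. Suppose that the sieve is a spline sieve, or that it is regular and the design is homogeneous.*

*(i) If $\limsup\theta_n>0$, then $\limsup_n\sup_{f\in\mathcal F_\beta}r_n(f)>\alpha$.*

*(ii) If $\theta_n\to\infty$, then $\sup_{f\in\mathcal F_\beta}r_n(f)\to1$. Moreover, $\limsup_nr_n(f)=1$ for every $f$ in a dense $G_\delta$ subset of $\mathcal F_\beta$.*

The last statement shows that the failure also occurs at fixed regression functions.

**Remark 4.1.** Since $\mathcal C(h)\le Ch^q$, any choice with $n^{q/(q+1)}\ll p\ll n/\log n$ is valid over $\mathcal P_0$ for every design in Assumption 3.1. This range is nonempty for every $q$.

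## 5 Asymptotic Power under Alternatives

Consider the alternatives

$$Y=f(Z)+c_n\Delta(W)+e,\qquad \mathbb E[\Delta(W)\mid Z]=0,\qquad 0<\mathbb E\Delta(W)^2<\infty,\tag{5.1}$$

where $c_n$ is bounded. The function $f$ and the error $e$ satisfy the conditions listed in (2.1) and may vary with $n$. By (2.2), $m_\Delta=\mathbb E[\Delta(W)\Phi(W)]$ is nonzero.

**Theorem 5.1.** *Under (5.1) and the conditions of Theorem 4.1, the following hold.*

*(i) If $\sqrt n|c_n|\to\infty$, the power tends to one.*

*(ii) If $\sqrt nc_n\to\tau\ne0$, the lower limit of the power exceeds $\alpha$.*

*(iii) Let $\sqrt nc_n\to\tau$. Suppose that the law of $(W,e)$ is fixed, and that either $f$ is fixed or $\beta>0$. Then the power tends to $\pi(\Gamma,\tau m_\Delta)$, where $\Gamma=\mathbb E[e_1^2H_1\otimes H_1]$.*

When $e$ is independent of $W$, the limit in (iii) is the one that Lee and Zhang obtain for a complete basis. Reducing $p$ to just above the threshold thus costs no local power.

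## 6 Data-driven Choice of the Sieve

The threshold involves $\beta$ and $\mathcal C$, but the user need not know them. Let $\mathbf P_J$ be the spline projection with $J$ intervals per coordinate, using equally spaced or sample quantile knots. Write $\mathrm{RSS}(J)=\|\mathbf Y-\mathbf P_J\mathbf Y\|^2$ and $N_J=(J+k-1)^q$. Let $\widehat J$ minimize either of the criteria suggested by Lee and Zhang,

$$\frac{\mathrm{RSS}(J)}{(1-N_J/n)^2}\qquad\text{or}\qquad\mathrm{RSS}(J)+2\widehat\sigma^2N_J.$$

Here $\widehat\sigma^2$ is a function of $(Y_i,Z_i)_{i\le n}$ with $0\le\widehat\sigma^2\le C\|\mathbf Y\|^2/n$. The search runs between integers $J_-\le J_+$ that satisfy

$$J_-\to\infty,\qquad J_+^{q+1}/n\to\infty,\qquad J_+^q\log n/n\to0.\tag{6.1}$$

The lower limit may grow arbitrarily slowly. The test is computed from the same data with $\mathbf P=\mathbf P_{\widehat J}$, and $\widehat J$ is held fixed in the bootstrap.

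**Theorem 6.1.** *Assume (C1)–(C3) and (6.1).*

*(i) Suppose that $J_-$ and $J_+$ are powers of two and the search is over powers of two. Then the conclusions of Theorems 4.1 and 5.1 hold for every $\beta\in[0,k]$.*

*(ii) Suppose that the search is over all integers. Then $P(\text{reject})\to\alpha$ uniformly over the laws in $\mathcal P_0$ under which $e$ and $X$ are conditionally independent given $Z$.*

Part (ii) covers the independent errors of Lee and Zhang.

**Remark 6.1.** Most of the scales in the search may be invalid as fixed choices, by Theorem 4.2. The criteria stop at a small $J$ only when the data are of the size of noise at every finer scale. The refinement from $J$ to $2J$ then contributes $O_p(J^{-1/2})$ to the bias, and these contributions are summable. The proof uses only $2k>q+1$. For cubic splines it therefore applies when $q\le6$, whatever the dimension of $X$.

## 7 Discussion and Conclusions

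We have found the exact order of the number of spline basis functions that the CMDD test needs. It is set by the smoothness of $f$ and the correlation integral of $W$, so a continuous tested variable needs fewer basis functions than a discrete one. The test tolerates heteroskedastic errors and arbitrary bounded regression functions, and ordinary prediction criteria find an adequate sieve.

The results are asymptotic and assume bounded covariates and (C2). They do not cover additive sieves when $q>1$, which are not dense. Two questions remain. For inhomogeneous designs, knots concentrated where $\gamma_h$ is large might improve on quasi-uniform ones. Also, we have not shown whether Theorem 6.1(ii) extends to errors whose law depends on $X$.

## References

Alon, N. and Yuster, R. (1995). The 123 theorem and its extensions. *J. Combin. Theory Ser. A* 72, 322–331.

Beylkin, G., Coifman, R. and Rokhlin, V. (1991). Fast wavelet transforms and numerical algorithms I. *Comm. Pure Appl. Math.* 44, 141–183.

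Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12, 239–252.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80, 551–577.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 233–248.

Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Alternative asymptotics and the partially linear model with many regressors. *Econometric Theory* 34, 277–301.

Chatterjee, A., Niu, Z. and Bhattacharya, B. B. (2026). Conditional mean independence, global sensitivity analysis, and variable screening using nearest neighbor graphs. arXiv:2607.04692.

de Boor, C. and Fix, G. J. (1973). Spline approximation by quasiinterpolants. *J. Approx. Theory* 8, 19–45.

Delgado, M. A. and González Manteiga, W. (2001). Significance testing in nonparametric regression based on the bootstrap. *Ann. Statist.* 29, 1469–1507.

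Demko, S. (1977). Inverses of band matrices and local convergence of spline projections. *SIAM J. Numer. Anal.* 14, 616–619.

Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. *J. Multivariate Anal.* 50, 30–40.

Escanciano, J. C. (2026). Locally robust kernel specification tests for conditional moment restrictions. arXiv:2607.24382.

Fan, Y. and Li, Q. (1996). Consistent model specification tests: omitted variables and semiparametric functional forms. *Econometrica* 64, 865–890.

Grassberger, P. and Procaccia, I. (1983). Measuring the strangeness of strange attractors. *Physica D* 9, 189–208.

Huang, J. Z. (2003). Local asymptotics for polynomial spline regression. *Ann. Statist.* 31, 1600–1635.

Kang, B. (2019). Inference in nonparametric series estimation with specification searches for the number of series terms. arXiv:1909.12162.

Kim, I., Neykov, M., Balakrishnan, S. and Wasserman, L. (2022). Local permutation tests for conditional independence. *Ann. Statist.* 50, 3388–3414.

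Lee, C. E. and Zhang, X. (2026). Testing conditional mean independence. arXiv:2611.16227.

Leeb, H. and Pötscher, B. M. (2005). Model selection and inference: facts and fiction. *Econometric Theory* 21, 21–59.

Lundborg, A. R., Kim, I., Shah, R. D. and Samworth, R. J. (2024). The projected covariance measure for assumption-lean variable significance testing. arXiv:2211.02039.

Lyons, R. (2013). Distance covariance in metric spaces. *Ann. Probab.* 41, 3284–3305.

Newey, W. K., Hsieh, F. and Robins, J. M. (2004). Twicing kernels and a small bias property of semiparametric estimators. *Econometrica* 72, 947–962.

Qiu, H., Luedtke, A. and Carone, M. (2020). Universal sieve-based strategies for efficient estimation using machine learning tools. arXiv:2003.01856.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48, 1514–1538.

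Shao, X. and Zhang, J. (2014). Martingale difference correlation and its use in high-dimensional variable screening. *J. Amer. Statist. Assoc.* 109, 1302–1318.

Székely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Ann. Statist.* 35, 2769–2794.

Zhang, Y., Huang, L., Yang, Y. and Shao, X. (2025). Testing conditional mean independence using generative neural networks. arXiv:2501.17345.

## Appendix A. Technical Proofs

Choose $h_0=o(h)$ with $nh_0^q/\log n\to\infty$. Let $\Omega_n$ be the event that every box $I\subset[0,1]^q$ with all sides at least $h_0$ contains between $cn|I|$ and $Cn|I|$ of the $Z_i$. Chernoff's inequality and a union bound over a grid of mesh about $h_0/4$ give $P(\Omega_n)\to1$.

On $\Omega_n$, the marginal sample quantiles of orders $j/J$ have spacings of order $1/J$. For other random knots we include the spacing requirement in $\Omega_n$. Statements on $\Omega_n$ are meant for large $n$. We write $w(u,z)=(g(u,z),z)$, which is Lipschitz in $z$ uniformly in $u$. The elements $\Phi(W_i)$, $M_i$ and $H_i$ are bounded.

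### A.1 Proofs for the bias

We prove four lemmas and then Theorem 3.1. Inequalities of the type in part (a) of the first lemma are classical; see Alon and Yuster (1995).

**Lemma A.1.** *Let $0<h\le1$.*

*(a) For i.i.d. $A,A'\in\mathbb R^r$ and $L\ge1$, $P(\|A-A'\|\le Lh)\le C_rL^rP(\|A-A'\|\le h)$.*

*(b) If $h'\asymp h$ and $\|z-z'\|\le Ch$, then $\gamma_{h'}(z')\asymp\gamma_h(z)$. Also, $\mathcal C(h)\asymp h^q\int\gamma_h(z)\,dz$.*

*(c) $\mathbb E(1+\|W-W'\|/h)^{1-2k}\le C\,\mathcal C(h)$.*

*Proof.* (a) Partition $\mathbb R^r$ into cubes of diameter $h$, with probabilities $a_j$. Then $P(\|A-A'\|\le h)\ge\sum a_j^2$. Each cube is within distance $Lh$ of at most $C_rL^r$ cubes, and $2a_ja_l\le a_j^2+a_l^2$.

(b) Up to a factor $K^2$, $\gamma_h(z)$ equals $(\mu\otimes\mu)\{\|g(u,z)-g(u',z)\|\le h\}$. Moving $z$ by $O(h)$ changes this distance by $O(h)$, so (a) gives the first claim. Next, $\|w(u,z)-w(u',z')\|\asymp\|z-z'\|+\|g(u,z)-g(u',z)\|$. Integrating over $z'$ and using (a) gives the second claim.

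(c) By (a), the expectation is at most $C\sum_{l\ge0}2^{l(1-2k)}\mathcal C(2^lh)\le C\,\mathcal C(h)\sum_{l\ge0}2^{l(d+1-2k)}$. ∎

The next lemma collects known properties of splines (de Boor and Fix, 1973; Demko, 1977; Huang, 2003). We give the argument because our knots may be random.

**Lemma A.2.** *For a spline sieve, the following hold on $\Omega_n$.*

*(a) There are finitely supported signed measures $\nu_z$ on $[0,1]^q$ such that $z\mapsto\varphi(z)-\int\varphi\,d\nu_z$ is a spline for every function $\varphi$. Each $\nu_z$ has total variation at most $C$, is supported within $Ch$ of $z$, and annihilates polynomials of degree less than $k$.*

*(b) $\|\mathbf P\|_\infty\le C$, and $\max_i|(\boldsymbol\Pi\mathbf f)_i|\le Ch^\beta$ for all $f\in\mathcal F_\beta$.*

*Proof.* The B-splines $B_j$ are nonnegative, sum to one, and have supports of diameter $O(h)$. By the de Boor–Fix formula and Markov's polynomial inequality, the coefficient of $B_j$ in a spline $\varphi$ is a linear functional of the restriction of $\varphi$ to any one knot cell in the support of $B_j$. It is bounded by $C$ times the supremum of $|\varphi|$ on that cell. By polynomial interpolation it equals $\int\varphi\,d\lambda_j$, where $\lambda_j$ is finitely supported in the cell and has total variation at most $C$. Then $\nu_z=\delta_z-\sum_jB_j(z)\lambda_j$ satisfies (a).

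Let $\mathbf B=(B_j(Z_i))$ and $\mathbf G=(nh^q)^{-1}\mathbf B^\top\mathbf B$. We have $\|\mathbf B\|_\infty=1$ and $\|\mathbf B^\top\|_\infty\le Cnh^q$, so $\mathbf G\preceq C\mathbf I$. By Markov's inequality again, each knot cell $I$ contains a box with sides at least $ch$ on which $|\varphi|\ge\frac12\sup_I|\varphi|$. Hence $\sum_{Z_i\in I}\varphi(Z_i)^2\ge cnh^q\sup_I\varphi^2$. Summing over the cells gives $\mathbf G\succeq c\mathbf I$.

The matrix $(\mathbf I-\mathbf G/C)^l$ has spectral norm at most $(1-c)^l$ and at most $C(l+1)^q$ nonzero entries per row. The Neumann series therefore gives $\|\mathbf G^{-1}\|_\infty\le C$. Thus $\mathbf P=(nh^q)^{-1}\mathbf B\mathbf G^{-1}\mathbf B^\top$ satisfies $\|\mathbf P\|_\infty\le C$. Finally, $|\int f\,d\nu_z|\le Ch^\beta$ by Taylor's theorem, and $\boldsymbol\Pi$ annihilates splines. ∎

The following estimate uses vanishing moments in both arguments of the distance kernel, as in the matrix compression method of Beylkin et al. (1991).

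**Lemma A.3.** *For a spline sieve, on $\Omega_n$, we have $\|\boldsymbol\Pi\mathbf M\|^2\le Cnh$. Moreover, every $\mathbf a\in\mathbb R^n$ with $\mathbf P\mathbf a=0$ satisfies*

$$n^{-1}\|\mathbf a^\top\mathbf M\|^2\le Cnh\,\mathcal C(h)\max_ia_i^2,\tag{A.1}$$

$$n^{-1}\|\mathbf a^\top\mathbf M\|^2\le Ch^{q+1}\|\mathbf a\|^2.\tag{A.2}$$

*Proof.* Put $\widetilde m(z)=\int m\,d\nu_z$. Then $m-\widetilde m$ is a spline with coefficients in $\mathcal H$, so $m$ may be replaced by $\widetilde m$ in all three claims. Since $\nu_z$ and $\nu_{z'}$ have mass zero,

$$\langle\widetilde m(z),\widetilde m(z')\rangle=-\iint\Big\{\iint F_{u,u'}(y,y')\,\nu_z(dy)\nu_{z'}(dy')\Big\}\mu(du)\mu(du'),$$

where $F_{u,u'}(y,y')=\|w(u,y)-w(u',y')\|\,\rho(u,y)\rho(u',y')$.

Fix $u,u'$ and let $\delta=\|w(u,z)-w(u',z')\|$, which is bounded. For $y$ and $y'$ within $Ch$ of $z$ and $z'$, the norm in $F_{u,u'}$ differs from $\delta$ by at most $C_1h$. If $\delta\le2C_1h$, the term in braces is therefore $O(h)$.

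Otherwise the norm lies between $\delta/2$ and $2\delta$ throughout these neighborhoods, and derivatives of order $j$ of the Euclidean norm are $O(\delta^{1-j})$ there. Hence every derivative of $F_{u,u'}$ of order $k$ in $y$ and order $k$ in $y'$ is $O(\delta^{1-2k})$. Taylor's theorem in $y'$ and then in $y$ bounds the term in braces by $Ch^{2k}\delta^{1-2k}$. Combining the two cases,

$$|\langle\widetilde m(z),\widetilde m(z')\rangle|\le Ch\,\Lambda(z,z'),\qquad\Lambda(z,z')=\iint\Big(1+\frac{\|w(u,z)-w(u',z')\|}h\Big)^{1-2k}\mu(du)\mu(du').$$

Taking $z=z'$ proves the first claim.

The function $\Lambda$ changes by at most a constant factor when its arguments move by $O(h)$. Comparing sums with integrals on a grid of mesh about $h$, we obtain on $\Omega_n$

$$\sum_{i,j}\Lambda(Z_i,Z_j)\le Cn^2\iint\Lambda(z,z')\,dz\,dz'\le Cn^2\,\mathbb E(1+\|W-W'\|/h)^{1-2k}.$$

Lemma A.1(c) now gives (A.1). Also, $\Lambda(z,z')\le(1+\|z-z'\|/h)^{1-2k}$ and $2k-1>q$. The symmetric matrix $(\Lambda(Z_i,Z_j))$ therefore has row sums at most $Cnh^q$, which gives (A.2). ∎

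**Lemma A.4.** *In either case of Theorem 3.1(ii), there is a deterministic linear map $\boldsymbol\epsilon\mapsto f_{\boldsymbol\epsilon}$ that sends a cube $[-1,1]^N$ into $\mathcal F_\beta$ and has the following property. If $\boldsymbol\epsilon$ is uniform on the cube, then $\mathbb E_{\boldsymbol\epsilon}\|\mathcal B_n(f_{\boldsymbol\epsilon})\|^2\ge c\theta_n$ on $\Omega_n$.*

*Proof.* *Step 1: the functions.* Divide $[0,1]^q$ into $N$ cubes of side $\ell\asymp h$, with centers $z_j$. Take $\ell/h$ so small that $N\ge2(p+1)$ and, in the spline case, every knot cell contains more than $k^q$ of these cubes.

Let $\psi$ be smooth, with $0\le\psi\le1$, equal to one on the ball of radius $1/16$ and zero outside the ball of radius $1/8$. Put $\psi_j(z)=\psi((z-z_j)/\ell)$. For small $c_0$, the function $f_{\boldsymbol\epsilon}=c_0\ell^\beta\sum_j\epsilon_j\psi_j$ lies in $\mathcal F_\beta$.

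Let $\boldsymbol\Psi=(\psi_j(Z_i))$, and define $A:\mathbb R^N\to\mathcal H$ by $A\mathbf v=n^{-1/2}(\boldsymbol\Pi\boldsymbol\Psi\mathbf v)^\top\mathbf M$. The expectation in the lemma equals $c_0^2\ell^{2\beta}\|A\|_{\rm HS}^2/3$. It suffices to show that $\|A\|_{\rm HS}^2\ge cnh\,\mathcal C(h)$.

*Step 2: localizing the distance kernel.* Let $\kappa$ be a smooth even function on $\mathbb R^d$, with $0\le\kappa\le1$, $\kappa(w)=1$ for $\|w\|\le1/2$, and $\kappa(w)=0$ for $\|w\|\ge3/4$. Since $|\widehat\kappa(t)|\le C\|t\|^{-d-1}$, Fourier inversion and (2.2) give

$$\Big\|\int\Phi\,d\nu\Big\|^2\ge c\,\ell\iint\kappa\Big(\frac{w-w'}\ell\Big)\nu(dw)\nu(dw')\tag{A.3}$$

for every $\nu$ as in (2.2).

Suppose that $\mathbf P\boldsymbol\Psi\mathbf v=0$. Put $\mathbf a=\boldsymbol\Psi\mathbf v$ and $\nu=\sum_ia_i\,\mathrm{Law}(W\mid Z=Z_i)$. The sieve contains the constants, so $\nu$ has mass zero. Also $\int\Phi\,d\nu=\sqrt n\,A\mathbf v$.

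The supports of different $\psi_j$ are at least $3\ell/4$ apart. Thus only pairs $Z_i,Z_l$ in the same support contribute to the right side of (A.3), and their contributions are nonnegative. For small $c_1$, if $Z_i$ and $Z_l$ are within $c_1\ell$ of $z_j$, then $a_ia_l=v_j^2$. In this case $\|w(u,Z_i)-w(u',Z_l)\|\le\ell/2$ whenever $\|g(u,z_j)-g(u',z_j)\|\le\ell/4$. On $\Omega_n$ there are at least $c(nh^q)^2$ such pairs for each $j$. By Lemma A.1(b),

$$\|A\mathbf v\|^2\ge c\,nh^{2q+1}\sum_jv_j^2\,\gamma_h(z_j)\qquad\text{whenever }\mathbf P\boldsymbol\Psi\mathbf v=0.$$

*Step 3: counting dimensions.* Let $\mathbf E$ be the orthogonal projection onto the kernel of $\mathbf P\boldsymbol\Psi$. Summing the last bound over an orthonormal basis of this kernel gives

$$\|A\|_{\rm HS}^2\ge c\,nh^{2q+1}\sum_jE_{jj}\,\gamma_h(z_j).$$

We claim that the sum is at least $ch^{-q}\int\gamma_h$. For a homogeneous design this follows from $\operatorname{tr}\mathbf E\ge N-p-1\ge N/2$.

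For a spline sieve, fix a knot cell and consider vectors $\mathbf v$ supported on the indices of the cubes inside it. Splines restricted to the cell form a space of dimension $k^q$, so the kernel contains a unit vector of this kind. The corresponding entries $E_{jj}$ therefore sum to at least one. By Lemma A.1(b), $\gamma_h$ varies by at most a constant factor on the cell, and summing over cells proves the claim.

Hence $\|A\|_{\rm HS}^2\ge cnh^{q+1}\int\gamma_h\ge cnh\,\mathcal C(h)$. ∎

*Proof of Theorem 3.1.* For (i), apply (A.1) to $\mathbf a=\boldsymbol\Pi\mathbf f$ and use Lemma A.2(b). Part (ii) follows from Lemma A.4. ∎

### A.2 Proofs for size and power

**Lemma A.5.** *Fix $L\ge1$. The following hold uniformly over $\Gamma$ with $\|\Gamma\|_{\rm op}\ge1/L$ and $\operatorname{tr}\Gamma\le L$. Write $F$ for the distribution function of $\|\mathcal G_\Gamma\|^2$ and $Q=Q(\Gamma)$.*

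*(a) $P(t\le\|\mathcal G_\Gamma+b\|^2\le t+\delta)\le\sqrt{L\delta}$ for all $b,t$ and $\delta>0$.*

*(b) For each $\delta\in(0,1]$, both $F(Q+\delta)-F(Q)$ and $F(Q)-F(Q-\delta)$ are bounded away from zero.*

*(c) $\pi(\Gamma,b)\ge\pi(\Gamma,0)=\alpha$. The difference is bounded away from zero when $\|b\|$ is. Moreover, $\pi(\Gamma,b)\to\alpha$ as $b\to0$, and $\pi(\Gamma,b)\to1$ as $\|b\|\to\infty$.*

*Proof.* (a) Condition on all coordinates except the one along a leading eigenvector. Its density is at most $\sqrt{L/(2\pi)}$, and the event confines it to a set of length at most $2\sqrt\delta$. In particular $F(Q)=1-\alpha$.

(b) Gaussian measures are log-concave (Borell, 1974), so $\log F$ is concave. With $T=2L/\alpha+1$, Markov's inequality gives $Q+1\le T$ and $F(T)\ge1-\alpha/2$. The chords of $\log F$ over $[Q-\delta,Q]$ and $[Q,Q+\delta]$ therefore have slope at least $T^{-1}\log\{(1-\alpha/2)/(1-\alpha)\}$.

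(c) A noncentral $\chi_1^2$ variable is the sum of a central one and an independent Poisson mixture of central $\chi^2$ variables. Apply this in an eigenbasis of $\Gamma$. Then $\|\mathcal G_\Gamma+b\|^2$ has the law of $\|\mathcal G_\Gamma\|^2+R$, where $R\ge0$ is independent of $\mathcal G_\Gamma$, with mean $\|b\|^2$ and variance $4\langle\Gamma b,b\rangle\le4L\|b\|^2$. By the Paley–Zygmund inequality,

$$\pi(\Gamma,b)-\alpha\ge\frac{\|b\|^2}{4(\|b\|^2+4L)}\{F(Q)-F(Q-\|b\|^2/2)\}.$$

With (b), this proves the first two claims. The two limits follow from (a), the moments of $R$, and $Q\le L/\alpha$. ∎

In the next lemma $\mathbf P$ may depend on all the data. We put $\mathbf t=\boldsymbol\Pi\boldsymbol\Phi$.

**Lemma A.6.** *Suppose there are $\sigma$-fields $\mathcal A_n$, real variables $\widetilde e_i$ and $\mathcal A_n$-measurable elements $b_n\in\mathcal H$, all determined by the sample, such that the $\xi_i=\widetilde e_iH_i$ are independent and centered given $\mathcal A_n$. Put $\Gamma_n=n^{-1}\sum_i\mathbb E[\xi_i\otimes\xi_i\mid\mathcal A_n]$. Assume that*

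- *(H1) $\operatorname{tr}\mathbf P+\|\mathbf t-\mathbf H\|^2+\|\widehat{\mathbf e}-\widetilde{\mathbf e}\|^2=o_p(n)$ and $\max_i\|t_i\|=O_p(1)$;*
- *(H2) $n^{-1}\sum_i\mathbb E[\widetilde e_i^{\,4}\mid\mathcal A_n]=O_p(1)$, and $\|\Gamma_n\|_{\rm op}\ge c$ with probability tending to one;*
- *(H3) $S_n=n^{-1/2}\sum_i\xi_i+b_n+o_p(1)$.*

*Then $P(\text{reject})=\mathbb E\,\pi(\Gamma_n,b_n)+o(1)$.*

*Proof.* By (H2), $\sum\widetilde e_i^{\,4}=O_p(n)$ and $\operatorname{tr}\Gamma_n=O_p(1)$. Lemma A.5 therefore applies outside an event of arbitrarily small probability.

*Step 1: the diagonal terms cancel.* Let $\mathbb E^*$ denote expectation over $\boldsymbol\eta$. Then

$$\mathbb E^*\|\widehat{\mathbf e}^*-\widetilde{\mathbf e}\circ\boldsymbol\eta\|^2\le2\|\widehat{\mathbf e}-\widetilde{\mathbf e}\|^2+2\sum_iP_{ii}\widetilde e_i^{\,2}=o_p(n),$$

because the last sum is at most $(\operatorname{tr}\mathbf P\cdot\sum\widetilde e_i^{\,4})^{1/2}$. The conditional variance of $n^{-1}\sum\omega_i\widetilde e_i^{\,2}\eta_i^2$ is $O_p(1/n)$. Hence $V_n$ and $V_n^*$ both equal $n^{-1}\sum\omega_i\widetilde e_i^{\,2}+o_p(1)$.

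By (2.3), the test rejects exactly when $\|S_n\|^2>\widehat Q$, where $\widehat Q$ is the conditional $(1-\alpha)$ quantile of $\|S_n^*\|^2-V_n^*+V_n$.

*Step 2: the critical value.* We have $S_n^*=n^{-1/2}\sum\eta_i\widehat e_it_i$. Moreover,

$$\sum_i\|\widehat e_it_i-\xi_i\|^2\le2\max_i\|t_i\|^2\,\|\widehat{\mathbf e}-\widetilde{\mathbf e}\|^2+2\Big(\sum_i\widetilde e_i^{\,4}\sum_i\|t_i-H_i\|^4\Big)^{1/2}=o_p(n).$$

So $S_n^*$ is within $o_p(1)$ of $n^{-1/2}\sum\eta_i\xi_i$, which is conditionally Gaussian with covariance $\widehat\Gamma=n^{-1}\sum\xi_i\otimes\xi_i$.

By (H2) and Chebyshev's inequality, $\|\widehat\Gamma-\Gamma_n\|_{\rm HS}$ and $\operatorname{tr}(\widehat\Gamma-\Gamma_n)$ are $o_p(1)$. Represent $\|\mathcal G_{\widehat\Gamma}\|^2$ and $\|\mathcal G_{\Gamma_n}\|^2$ as sums of the same $\chi_1^2$ variables, weighted by the ordered eigenvalues. By the Hoffman–Wielandt inequality, their mean squared difference is at most $\{\operatorname{tr}(\widehat\Gamma-\Gamma_n)\}^2+2\|\widehat\Gamma-\Gamma_n\|_{\rm HS}^2$. Lemma A.5(b) now gives $\widehat Q=Q(\Gamma_n)+o_p(1)$.

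*Step 3: the statistic.* Let $\varphi$ be a smooth step from zero to one on $[0,1]$. For fixed $\delta>0$ and bounded $t$, the function $x\mapsto\varphi((\|x\|^2-t)/\delta)$ has a bounded third derivative on $\mathcal H$. Evaluate it at $n^{-1/2}\sum\xi_i+b_n$.

Given $\mathcal A_n$, replace the $\xi_i$ one at a time by independent centered Gaussian elements with the same covariances. By Taylor's theorem, the conditional expectation changes in total by at most $Cn^{-3/2}\sum\mathbb E[\|\xi_i\|^3\mid\mathcal A_n]=o_p(1)$, whatever the value of $b_n$. Use this with $t$ close to $Q(\Gamma_n)$, together with (H3), Step 2 and Lemma A.5(a), and let $\delta\to0$. ∎

*Proof of Proposition 4.1.* It suffices to treat an arbitrary sequence of laws. For later use we work under (5.1); the null is the case $c_n=0$. Let $\mathcal A_n=\sigma(Z_1,\dots,Z_n)$ and $\widetilde{\mathbf e}=\boldsymbol\Pi\mathbf f+\mathbf e$. The $\xi_i$ are conditionally independent. They are centered because $\mathbb E[H_i\mid Z_i]=0$ and $\mathbb E[e_i\mid W_i]=0$. The latter fact also gives the stated form of $\Gamma_n$.

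We have $\mathbf t-\mathbf H=\boldsymbol\Pi\mathbf M-\mathbf P\mathbf H$. The map $m$ is bounded and continuous. Applying regularity to finitely many of its coordinates, and bounding the rest in mean square, gives $\|\boldsymbol\Pi\mathbf M\|^2=o_p(n)$. Both $\mathbb E\|\mathbf P\mathbf H\|^2$ and $\mathbb E\|\mathbf P\mathbf e\|^2$ are at most $C(p+1)$. With probability tending to one, $\max\|t_i\|$ and $\max|(\boldsymbol\Pi\mathbf f)_i|$ are at most $C$, and hence $\operatorname{tr}\Gamma_n\le C$. This proves the moment bound in (H2). Since $\widehat{\mathbf e}-\widetilde{\mathbf e}=c_n\boldsymbol\Pi\boldsymbol\Delta-\mathbf P\mathbf e$, it also proves (H1) when $c_n\to0$.

By (C3), some coordinate $X^{(l)}$ has a conditional variance $v(Z)$ with $\mathbb Ev(Z)>0$. Let $\varphi$ be smooth, compactly supported, and equal to this coordinate on a ball containing the support of $W$. By (2.2) and the Cauchy–Schwarz inequality, $|\int\varphi\,d\nu|\le C\|\int\Phi\,d\nu\|$ for all $\nu$ as in (2.2). The Riesz theorem then gives $\chi\in\mathcal H$ with $\langle H_i,\chi\rangle=X_i^{(l)}-\mathbb E[X_i^{(l)}\mid Z_i]$. Thus

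$$\langle\Gamma_n\chi,\chi\rangle\ge(Kn)^{-1}\sum_iv(Z_i),\tag{A.4}$$

and (H2) follows from the law of large numbers.

Finally,

$$\sqrt n\,S_n=\widetilde{\mathbf e}^\top\mathbf H+\mathbf f^\top\boldsymbol\Pi\mathbf M+\mathbf e^\top(\mathbf t-\mathbf H)+c_n\boldsymbol\Delta^\top\mathbf t.$$

Given all the $W_i$, the third term has second moment at most $C\|\mathbf t-\mathbf H\|^2=o_p(n)$. Also $n^{-1}\boldsymbol\Delta^\top\mathbf t=n^{-1}\boldsymbol\Delta^\top\mathbf H+o_p(1)=m_\Delta+o_p(1)$. Therefore

$$S_n=n^{-1/2}\sum_i\xi_i+\mathcal B_n(f)+\sqrt nc_nm_\Delta+o_p(1+\sqrt n|c_n|).\tag{A.5}$$

If $\sqrt nc_n\to\tau$, Lemma A.6 gives

$$P(\text{reject})=\mathbb E\,\pi\big(\Gamma_n,\mathcal B_n(f)+\tau m_\Delta\big)+o(1).\tag{A.6}$$

The proposition is the case $c_n=0$. ∎

*Proof of Theorem 4.1.* Combine Proposition 4.1, Theorem 3.1(i) and Lemma A.5(c). ∎

*Proof of Theorem 4.2.* We use the inequality of Carbery and Wright (2001) in the following form. If $R$ is a nonnegative, nonzero polynomial of degree at most two and $\boldsymbol\epsilon$ is uniform on a convex body, then $P\{R(\boldsymbol\epsilon)\le x\,\mathbb ER(\boldsymbol\epsilon)\}\le C\sqrt x$ for all $x>0$, with an absolute constant $C$.

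Fix $f_0\in\mathcal F_\beta$, $\delta\in(0,1]$ and $x>0$. Apply the inequality to

$$R(\boldsymbol\epsilon)=\|\mathcal B_n((1-\delta)f_0+\delta f_{\boldsymbol\epsilon})\|^2.$$

Since $\mathcal B_n$ is linear and $\boldsymbol\epsilon$ is centered, Lemma A.4 gives $\mathbb E_{\boldsymbol\epsilon}R\ge c\delta^2\theta_n$ on $\Omega_n$. By Fubini's theorem there are deterministic $f_n\in\mathcal F_\beta$, within distance $2K\delta$ of $f_0$, such that

$$P\{\|\mathcal B_n(f_n)\|^2\le cx\delta^2\theta_n\}\le C\sqrt x+o(1).\tag{A.7}$$

For (i), choose $x$ with $C\sqrt x\le1/2$ and pass to a subsequence on which $\theta_n$ is bounded away from zero. Proposition 4.1 and Lemma A.5(c) give $\liminf r_n(f_n)>\alpha$ along it.

For (ii), the same two results give $\liminf r_n(f_n)\ge1-C\sqrt x$. As $x$ is arbitrary, the supremum tends to one. Each $r_n$ is continuous on $\mathcal F_\beta$, because the laws of the sample under $f$ and $f'$ are within total variation distance $\sqrt n\sup|f-f'|$. The sets $O_l=\bigcup_{n\ge l}\{f:r_n(f)>1-1/l\}$ are thus open. They are dense, since $f_0$ and $\delta$ were arbitrary. Baire's theorem, applied to $\bigcap_lO_l$, completes the proof. ∎

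*Proof of Theorem 5.1.* (i) By (A.5) and Theorem 3.1(i), $\|S_n\|\to\infty$ in probability, while $V_n\le C\|\mathbf Y\|^2/n=O_p(1)$. Also $V_n^*\ge0$ and $\mathbb E^*\|S_n^*\|^2\le\max\|t_i\|^2\|\mathbf Y\|^2/n=O_p(1)$. The critical value is therefore bounded above in probability.

(ii) This follows from (A.6) and Lemma A.5(c).

(iii) We have $\|\boldsymbol\Pi\mathbf f\|^2=o_p(n)$. For $\beta>0$ this is Lemma A.2(b). For fixed $f$ it follows by approximating $f$ in $L^2$ by Lipschitz functions. Conditioning on the $Z_i$ then gives $n^{-1/2}\mathbf f^\top\boldsymbol\Pi\mathbf H=o_p(1)$. Hence Lemma A.6 applies with trivial $\mathcal A_n$, $\widetilde{\mathbf e}=\mathbf e$ and $b_n=\tau m_\Delta$. Here $\Gamma_n=\Gamma$, which is nonzero as in (A.4). ∎

### A.3 Proof for the data-driven sieve

*Proof of Theorem 6.1.* Define $\Omega_n$ using $h=1/J_+$. Lemmas A.2 and A.3 then hold on $\Omega_n$ for all candidates at once.

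Since $(1-x)^{-2}\le1+6x$ on $[0,1/2]$, either criterion yields, for every candidate $J$,

$$\mathrm{RSS}(\widehat J)-\mathrm{RSS}(J)\le A_nJ^q,\qquad A_n=C\|\mathbf Y\|^2/n=O_p(1).\tag{A.8}$$

The spline spaces for $J$ and $2J$ are nested, so $\mathbf R_J=\mathbf P_{2J}-\mathbf P_J$ is an orthogonal projection. Let $\sum'$ denote summation over $J=\widehat J,2\widehat J,4\widehat J,\dots$ with $2J\le J_+$. For these $J$,

$$\|\mathbf R_J\mathbf Y\|^2\le\mathrm{RSS}(\widehat J)-\mathrm{RSS}(2J)\le CA_nJ^q.\tag{A.9}$$

As $\mathbf P_J\mathbf R_J=0$, inequality (A.2) gives

$$n^{-1/2}\sum\nolimits'\|\mathbf Y^\top\mathbf R_J\mathbf M\|\le CA_n^{1/2}\sum\nolimits'J^{-1/2}=O_p(J_-^{-1/2})=o_p(1).\tag{A.10}$$

*Part (i).* Let $S_n^+$ be the value of $S_n$ for the sieve $J_+$. The squared bias of that sieve is at most $CnJ_+^{-q-1}\to0$, by (A.2). We have

$$S_n-S_n^+=n^{-1/2}\sum\nolimits'\mathbf Y^\top\mathbf R_J(\mathbf M+\mathbf H).$$

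The terms with $\mathbf M$ are covered by (A.10). For those with $\mathbf H$, let $\zeta_J=\|\mathbf f^\top\mathbf R_J\mathbf H\|/\|\mathbf R_J\mathbf f\|$, with $0/0=0$. The triangle inequality gives

$$\|\mathbf Y^\top\mathbf R_J\mathbf H\|\le\zeta_J\big(\|\mathbf R_J\mathbf Y\|+\|\mathbf R_J\mathbf e\|+\|c_n\boldsymbol\Delta\|\big)+\|\mathbf e^\top\mathbf R_J\mathbf H\|+\|c_n\boldsymbol\Delta\|\,\|\mathbf R_J\mathbf H\|.$$

For each deterministic $J$, conditioning on the $Z_i$ or the $W_i$ shows that

$$\mathbb E\zeta_J^2\le C,\qquad \mathbb E\|\mathbf R_J\mathbf e\|^2+\mathbb E\|\mathbf R_J\mathbf H\|^2+\mathbb E\|\mathbf e^\top\mathbf R_J\mathbf H\|^2\le CJ^q.$$

Insert (A.9), and then enlarge the sum to all candidates $J\le J_+/2$. By the Cauchy–Schwarz inequality and summation of a geometric series, the total is $O_p\{J_+^{q/2}(1+\sqrt n|c_n|)\}$. Therefore

$$S_n-S_n^+=o_p(1+\sqrt n|c_n|).$$

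Thus $S_n$ satisfies (A.5) with the $\xi_i$ of the sieve $J_+$ and a vanishing bias. Condition (H2) concerns only these $\xi_i$ and has already been checked.

For (H1), the residual vectors at $\widehat J$ and $J_+$ have squared distance $\mathrm{RSS}(\widehat J)-\mathrm{RSS}(J_+)=o_p(n)$. By Lemma A.3, $\|\mathbf t-\mathbf H\|\le C(n/J_-)^{1/2}+\|\mathbf P_{J_+}\mathbf H\|=o_p(\sqrt n)$. By Lemma A.2, $\max\|t_i\|\le C$ on $\Omega_n$. Finally, $\operatorname{tr}\mathbf P\le CJ_+^q=o(n)$. The proofs of Theorems 4.1 and 5.1 now apply, with $\boldsymbol\Pi\mathbf f$ taken at $J_+$.

*Part (ii).* Let $\mathcal A_n$ be generated by $(Y_i,Z_i)_{i\le n}$. Then $\mathbf P$ and $\widehat{\mathbf e}$ are $\mathcal A_n$-measurable, and the $H_i$ are independent and centered given $\mathcal A_n$. Take $\widetilde{\mathbf e}=\widehat{\mathbf e}$ and $b_n=n^{-1/2}\widehat{\mathbf e}^\top\mathbf M$. Then (H3) holds with no remainder.

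We can write $\boldsymbol\Pi=\sum'\mathbf R_J+(\mathbf I-\mathbf P_{J'})$ for a candidate $J'>J_+/2$. By (A.10) and (A.2),

$$\|b_n\|\le o_p(1)+CJ_+^{-(q+1)/2}\|\mathbf Y\|=o_p(1).$$

Condition (H1) follows from Lemmas A.2 and A.3 and from $\mathbb E[\|\mathbf P\mathbf H\|^2\mid\mathcal A_n]\le CJ_+^q$. On $\Omega_n$ the symmetric matrix $\boldsymbol\Pi$ has bounded absolute row and column sums. Hence $\sum\widehat e_i^{\,4}\le C\sum Y_i^4=O_p(n)$.

It remains to bound $\langle\Gamma_n\chi,\chi\rangle=n^{-1}\sum_i\widehat e_i^{\,2}v(Z_i)$ from below. Given the $Z_i$, the variable $\|\mathbf P_J\mathbf e\|^2$ has mean and variance at most $CJ^q$. The variable $n^{-1}\sum_i(\mathbf f-\mathbf P_J\mathbf f)_i\,e_iv(Z_i)$ has conditional second moment at most $C/n$. There are only $o(n)$ candidates. By Chebyshev's inequality and a union bound, these two variables are $o_p(n)$ and $o_p(1)$, respectively, uniformly in $J$. Since $\widehat{\mathbf e}=\boldsymbol\Pi\mathbf f+\mathbf e-\mathbf P\mathbf e$,

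$$\frac1n\sum_i\widehat e_i^{\,2}v(Z_i)\ge\frac1n\sum_ie_i^2v(Z_i)-o_p(1)\ge K^{-1}\mathbb Ev(Z)-o_p(1).$$

So (H2) holds. Lemmas A.6 and A.5(c) give $P(\text{reject})\to\alpha$ along every sequence of laws in the stated class. ∎
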